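# Weighted nearest neighbour classification when the regression function approaches one half in the tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the excess risk over $\mathbb R^d$ of nearest neighbour classifiers with non-increasing weights, when the regression function $\eta$ may tend to $1/2$ at infinity. For $d=1$, Cannings gave sufficient conditions under which the tails leave the expansion of Samworth (2012) unchanged. For a bounded decision boundary and every $d$, we give a necessary and sufficient condition: the tail mass of $\{|2\eta-1|\le y\}$ must be $o(y)$. No smoothness, monotonicity, density or moment is required in the tails. For polynomial tails we find the additional term in the expansion, and we determine the optimal weights outside two borderline cases. When the tails dominate, these weights have two scales, and they beat the best unweighted classifier by a power of the sample size.

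## 1 Introduction

A nearest neighbour vote is unreliable wherever the two classes are almost equally likely. This happens near the Bayes decision boundary, whose contribution to the excess risk was found by Hall, Park & Samworth (2008) and Samworth (2012). It can also happen far out in the tails.

Cannings (n.d.) studied this second effect for $d=1$, and his main results (Theorems 2.3 and 2.4) give sufficient conditions for it to be negligible. He asked how large it is in general, when it dominates, which weights are then optimal, and what happens for $d\ge2$. We address these questions. Section 2 contains the criterion for negligible tails, Section 3 the size of the tail contribution, and Section 4 the optimal weights. Section 5 treats unbounded boundaries.

### 1.1 Statistical setting

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\{1,2\}$. Write $\bar P$ for the law of $X$, and put
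$$\eta(x)=\mathbb P(Y=1\mid X=x),\qquad m=2\eta-1,\qquad \sigma=\operatorname{sgn}m,\qquad \mathcal S=\{m=0\}.$$
Code the labels as $Z_i=1$ if $Y_i=1$ and $Z_i=-1$ otherwise. Given $x$, order the sample by Euclidean distance from $x$, breaking ties with independent uniform variables.

A *weight vector* $w$ satisfies $w_1\ge\dots\ge w_n\ge0$ and $\sum w_i=1$. The associated classifier chooses class 1 when $V(x)=\sum w_iZ_{(i)}\ge0$. Let $q(x)$ be the probability that it disagrees with the Bayes classifier at $x$. Its excess risk over a Borel set $F$ is
$$\mathcal E_F(w)=\int_F|m|\,q\,d\bar P,$$
and we write $\mathcal E=\mathcal E_{\mathbb R^d}$. Off $\mathcal S$ we have $\mathbb P(\sigma V<0)\le q\le\mathbb P(\sigma V\le0)$.

Let $e^k$ put weight $1/k$ on each of the first $k$ neighbours. Every weight vector is a mixture $w=\sum_k\pi_ke^k$, where $\pi_k=k(w_k-w_{k+1})$ and $w_{n+1}=0$. For $p>0$ define
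$$s^2=\sum_iw_i^2,\qquad t_p=\sum_k\pi_k(k/n)^p=\sum_iw_i\frac{i^{1+p}-(i-1)^{1+p}}{n^p},\qquad t=t_{2/d}.$$
A sequence of weight vectors is *admissible* if $w_1/s\to0$ and only $o(n)$ weights are positive. Since $1/n\le s^2\le w_1$, this implies $s\to0$. The positive constants $c,C$ may depend on the distribution and change between lines. The standard normal distribution function is $\Phi$.

### 1.2 Earlier results on nearest neighbour classifiers

Samworth (2012) showed that the excess risk over a compact set is asymptotic to $B_1s^2+B_2t^2$, under regularity conditions and uniformly over a class of weights $W_{n,\beta}$. The minimising weights have the form
$$w_i^{(k)}=\int_{i-1}^i\phi_k(y)\,dy,\qquad \phi_k(y)=\frac{1+d/2}{k}\{1-(y/k)^{2/d}\}_+,\tag{1.1}$$
with $k\asymp n^{4/(d+4)}$. They give the rate $n^{-4/(d+4)}$ and improve on $e^k$ by a constant factor.

Cannings (n.d.) considers a right tail in which $1/2<\eta^-\le\eta\le\eta^+$, for decreasing envelopes $\eta^\pm$. The hypothesis of his Theorem 2.3 implies
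$$\bar P([x,\infty))=o\{\eta^-(2x)-1/2\},\tag{1.2}$$
and so does that of his Theorem 2.4, after integration. His class of weights also contains non-monotone vectors, which we do not consider.

The closest later work is Cannings, Berrett & Samworth (2020). They obtain global expansions for unweighted classifiers and allow $\mathcal S$ to be unbounded. Away from $\mathcal S$, however, they require $|m|$ to decay more slowly than every power of the density of $X$, which excludes all the examples below. Chaudhuri & Dasgupta (2014), Gadat, Klein & Marteau (2016) and Zhao & Lai (2021) obtain rates by combining the margin condition of Mammen & Tsybakov (1999) with global smoothness of $\eta$. In our tail bound, constancy of the sign of $m$ takes the place of smoothness.

### 1.3 Motivating examples

**Cauchy model.** Let the classes be equally likely and Cauchy, with locations $\pm a$, where $a>0$. The tail mass of $\{|m|\le y\}$ is asymptotic to $y/(\pi a)$.

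**Light tailed model.** In Example 1.3.6 of Cannings, $m(x)=(1+2e^{x^2})^{-1}$ and the density is of order $e^{-x^2}$. The corresponding mass is of order $y/\sqrt{\log(1/y)}$. Condition (1.2) fails, but the criterion of Section 2 holds.

**Contaminated model.** Start with equally likely classes having centred spherical Student distributions, with $\nu$ degrees of freedom and different scales. Replace the same fraction of each class by outliers from a common spherical Student distribution with $\rho<\nu$ degrees of freedom. Then $\mathcal S$ is a sphere, and the mass is of order $y^\alpha$ with $\alpha=\rho/(\nu-\rho)$.

For $d=1$, $\nu=4$ and Cauchy outliers, we shall see that the best unweighted rate is $n^{-4/7}$, whereas non-negative weights achieve $(\log n/n)^{4/5}$.

## 2 Classification in the tails

### 2.1 A finite sample bound

As in Chaudhuri & Dasgupta (2014), we measure neighbourhoods by their mass. Fix $x\notin\mathcal S$, let $\zeta$ be the tie-breaking variable attached to $X$, and set
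$$U=\bar P\{x':\|x'-x\|<\|X-x\|\}+\zeta\,\bar P\{x':\|x'-x\|=\|X-x\|\}.$$
Then $U$ is uniform on $(0,1)$, and its sample versions order the neighbours of $x$. Define
$$h_x(u)=\mathbb E\{\sigma(x)m(X)\mid U=u\},\qquad \mu(x,u)=\frac1u\int_0^uh_x.$$

More generally, for a measurable $h:(0,1)\to[-1,1]$, take independent pairs $(U_i,Z_i)$ with $U_i$ uniform, $Z_i\in\{-1,1\}$ and $\mathbb E(Z_i\mid U_i)=h(U_i)$. Order them by $U_i$ and put $V[h]=\sum w_iZ_{(i)}$. Thus $\sigma(x)V(x)$ has the law of $V[h_x]$. A function specified only on an initial interval is extended by zero.

**Lemma 2.1.** *Let $u_0\in(0,1]$. Suppose $w_1\ge\dots\ge w_n\ge0$, not necessarily summing to one, and $w_i=0$ for $i>nu_0/2$. If $\int_0^uh\ge\int_0^ug$ for all $u\le u_0$, then for every $y$,*
$$\mathbb P(V[h]\le y)\le\mathbb P(V[g]\le y)+2e^{-nu_0/8}.$$
*The same holds with $<y$ in both events.*

*Proof.* Set $h$ and $g$ to zero on $(u_0,1)$. Each change affects the vote only if fewer than $nu_0/2$ of the $U_i$ lie in $(0,u_0]$. By Chernoff's inequality this has probability at most $e^{-nu_0/8}$. It therefore suffices to prove that $V[h]$ stochastically dominates $V[g]$ when the integral inequality holds for all $u$.

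Put $\Theta_i=Z_i(1-U_i)$. Then
$$\mathbb P(\Theta_i\ge1-u)=\tfrac12\int_0^u(1+h),\qquad \mathbb P(\Theta_i\le u-1)=\tfrac12\int_0^u(1-h).$$
Hence $\Theta_i$ is stochastically larger under $h$ than under $g$.

Now increase one $\Theta_i$, keeping the others fixed. A negative label first moves backwards through the ordering, then changes sign in last place, and then moves forwards. As the weights are non-increasing and non-negative, none of these steps decreases the vote. The result follows by changing the laws of the independent $\Theta_i$ one at a time. □

**Definition.** A pair of Borel sets $T\subset T'$ is *one-signed at level $u_0>0$* if each $x\in T$ is the centre of a closed ball $B_x\subset T'$, of positive radius and mass at least $u_0$, on which $m$ is non-zero with constant sign. For such a pair, write
$$H(y)=\bar P(T'\cap\{|m|\le y\}),\qquad M(x)=\inf_{0<u\le u_0}\mu(x,u).$$

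The sets $\{M\ge y\}$ are essentially the effective interiors of Chaudhuri & Dasgupta (2014), and $M$ is a version of the minimal function of Cruz-Uribe & Neugebauer (1995). Without smoothness, $M(x)$ may be much smaller than $|m(x)|$. The next lemma shows that this is harmless after integration.

We use Besicovitch's covering theorem (Mattila, 1995, Theorem 2.7). If every point of a bounded subset of $\mathbb R^d$ is the centre of a ball from a family of closed balls, then a countable subfamily covers the set with multiplicity at most a constant $N_d$.

**Lemma 2.2.** *For a one-signed pair and every $y>0$,*
$$\int_{T\cap\{M<y\}}|m|\,d\bar P\le2N_d\,y\,H(2y).$$

*Proof.* Let $x\in T$ and $\mu(x,u)<y$, where $u\le u_0$. The number $\mu(x,u)$ is a convex combination of the averages of $|m|$ over an open ball and the corresponding closed ball, both centred at $x$ and contained in $B_x$. One of these averages is less than $y$. Approximating an open ball from inside, or a single point from outside, we obtain a closed ball $B\subset B_x$ of positive radius, centred at $x$, with
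$$\int_B|m|\,d\bar P<y\bar P(B).$$
Markov's inequality gives $\bar P(B)\le2\bar P(B\cap\{|m|\le2y\})$. Therefore
$$\int_B|m|\,d\bar P\le2y\,\bar P(B\cap\{|m|\le2y\}).$$
Sum this over a Besicovitch cover of a bounded part of $T\cap\{M<y\}$, and use monotone convergence. □

**Theorem 2.3.** *Let $(T,T')$ be one-signed at level $u_0$. For any $n$ and any weight vector, put $\ell=\sum_{i>nu_0/2}w_i$. Then*
$$\mathcal E_T(w)\le2N_d\int_0^\infty(2\ell+sy)H(4\ell+2sy)\,ye^{-y^2/2}\,dy+2e^{-nu_0/8}.$$

*Proof.* An error at $x\in T$ implies $\sum_{i\le nu_0/2}w_i\sigma(x)Z_{(i)}\le\ell$. Apply Lemma 2.1 to the truncated weights, with $g\equiv M(x)$. Under $g$ the ordered labels are independent, and the truncated vote has mean $(1-\ell)M(x)\ge M(x)-\ell$. Hoeffding's inequality gives
$$q(x)-2e^{-nu_0/8}\le\exp\left[-\frac{\{M(x)-2\ell\}_+^2}{2s^2}\right]=\int_0^\infty\mathbb 1_{\{M(x)<2\ell+sy\}}\,ye^{-y^2/2}\,dy.$$
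Multiply by $|m(x)|$, integrate over $T$, and apply Lemma 2.2. □

### 2.2 A necessary and sufficient condition

**A. 1.** *Outside some compact set, every point has a neighbourhood on which $m$ has constant sign and is bounded away from zero.*

This holds whenever $\eta$ is continuous and $\mathcal S$ is bounded. Choose $R>0$ so that the compact set lies in $\{\|x\|<R\}$. Until Section 5, take
$$T'=\{\|x\|\ge R\},\qquad T=\{x\in\operatorname{supp}\bar P:\|x\|>2R\}.$$

This pair is one-signed at some level $u_0>0$, which we now fix. Indeed, let $B_x$ have radius $\|x\|-R$. The sign of $m$ is constant on $B_x$ by connectedness. Any sequence in $T$ has a subsequence that either converges or escapes to infinity in a limiting direction $\theta$. In the first case, the balls eventually contain a fixed neighbourhood of a support point. In the second, they eventually contain each compact subset of $\{x':\langle x',\theta\rangle>R\}$, and this half-space meets the support. So their masses cannot tend to zero.

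Since $|m|$ is bounded below on bounded subsets of $T'$, the behaviour of $H$ near zero does not depend on $R$.

**Theorem 2.4.** *Assume **(A. 1)**. In every dimension, the following are equivalent.*

*(a) $H(y)=o(y)$ as $y\downarrow0$.*

*(b) $\mathcal E_T(w)=o(s^2+\ell^2)$ for every sequence of weight vectors with $s+\ell\to0$.*

*(c) $\mathcal E_T(e^k)=o(1/k)$ whenever $k=k_n\to\infty$ and $k/n\to0$.*

*If $d=1$ and $|m(x)|$ is non-increasing in $|x|$ on each half of $T'$, it suffices in (c) to take $k=\lfloor n^{1/2}\rfloor$. All these assertions remain true with $O$ in place of $o$.*

*Proof.* Under (a), the function $H(y)/y$ is bounded and vanishes at zero. Theorem 2.3, dominated convergence and $s^2\ge1/n$ give (b). Clearly (b) implies (c).

For the converse, put $L(y)=\int_{T\cap\{|m|\le y\}}|m|\,d\bar P$. For small $y$,
$$H(y)\le y^{-1}\sum_{j\ge0}2^{j+1}L(2^{-j}y).$$
As $L$ is monotone, it is enough to prove $L(k^{-1/2})=o(1/k)$ as $k\to\infty$. Since $\Phi(-1)>1/7$, the central limit theorem gives the following fact for large $k$: a sum of $k$ independent signs, each with mean at most $k^{-1/2}$, is negative with probability at least $1/7$.

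Fix such a $k$. We use the classical fixed-$k$ limit (Cover & Hart, 1967; Devroye, 1981). By the differentiation theorem for Radon measures (Mattila, 1995, Corollary 2.14), $\mu(x,u)\to|m(x)|$ as $u\downarrow0$ for almost every $x\in T$. Given $U_{(k+1)}=u$, the variable $k\sigma(x)V(x)$ is distributed as a sum of $k$ independent signs with mean $\mu(x,u)$. Fatou's lemma yields
$$\liminf_{n\to\infty}\mathcal E_T(e^k)\ge L(k^{-1/2})/7.$$
Choose strictly increasing $n_k\ge k^{d+1}$ such that $\mathcal E_T(e^k)\ge L(k^{-1/2})/8$ for all $n\ge n_k$. Applying (c) to
$$k_n=k\quad\text{for }n_k\le n<n_{k+1}\tag{2.1}$$
proves (a).

In the monotone case, take $k=\lfloor n^{1/2}\rfloor$ and $y=k^{-1/2}$. The set $T'\cap\{|m|\le y\}$ consists of at most two half-lines. If $I$ is the right one, discard those $x\in I$ with $\bar P(I\cap(-\infty,x])<2k/n$. They have total mass at most $2k/n$. Every remaining point has its $k$ nearest neighbours in $I$ with probability at least $1-e^{-k/4}$. Treating the left half-line in the same way and conditioning on the features, we obtain for large $n$
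$$\mathcal E_T(e^k)\ge\{L(y)-4yk/n\}/8\ge\{L(y)-4y^3\}/8.$$
This again gives (a). The arguments for $O$ are identical. □

**Remarks**

- Condition (1.2) implies (a) for the right tail, because $\{m\le y\}$ is contained there in the half-line $\{2\eta^--1\le y\}$. The light tailed model shows that (a) is strictly weaker.
- Members of $W_{n,\beta}$ satisfy $s^2,t^2\le n^{-\beta}$ and, for large $n$, $\ell\le t/\log n$. Thus (a) makes the tail contribution $o(s^2+t^2)$ uniformly over the non-increasing members of that class. For admissible sequences, $\ell$ is eventually zero and the contribution is $o(s^2)$.

### 2.3 The expansion over the whole space

Section 4 needs weights that reach further than $W_{n,\beta}$ permits. We therefore prove a version of Samworth's expansion for admissible sequences, following his bias and variance argument. Put $\hat t_p=(1+p)\sum w_iU_{(i)}^p$.

**Lemma 2.5.** *For fixed $p>0$,*
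$$\mathbb E\hat t_p^4\le Ct_p^4,\qquad \mathbb P(\hat t_p<2^{-1-p}t_p)\le7e^{-1/(24s^2)}.$$
*If $s\to0$, then $\hat t_p/t_p\to1$ in $L^4$.*

*Proof.* The numbers $\tau_i=n^{-p}\{i^{1+p}-(i-1)^{1+p}\}$ increase with $i$, so
$$\sum_{i\le I}w_i\tau_i/t_p\le\sum_{i\le I}w_i\le s\sqrt I.\tag{2.2}$$
The beta moment formula gives $\mathbb EU_{(i)}^r=(i/n)^r\{1+O(1/i)\}$ for each $r>0$, uniformly in $n\ge i$. Hence the $L^4$ norm of $(1+p)U_{(i)}^p/\tau_i-1$ is bounded, and tends to zero as $i\to\infty$ uniformly in $n$. Minkowski's inequality and (2.2) prove the first and last claims.

Next let $I=\lfloor1/(4s^2)\rfloor$. If $U_{(i)}\ge i/(2n)$ for all $i>I$, then $\hat t_p\ge2^{-p}\sum_{i>I}w_i\tau_i\ge2^{-1-p}t_p$. The remaining claim follows by summing the Chernoff bounds $\mathbb P\{U_{(i)}<i/(2n)\}\le e^{-i/6}$. □

**A. 2.** *The set $\mathcal S$ is non-empty and compact, and it can serve as the compact set in **(A. 1)**. Near $\mathcal S$, the measure $\bar P$ has a positive $C^1$ density $\bar f$, and $m$ is $C^2$ with $\nabla m\ne0$.*

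Under this assumption we choose $R$ with $\mathcal S\subset\{\|x\|<R\}$. Let $a_d$ be the volume of the unit ball, and define
$$A=\frac{\langle\nabla m,\nabla\bar f\rangle/\bar f+\Delta m/2}{(d+2)(a_d\bar f)^{2/d}},\qquad B_1=\int_{\mathcal S}\frac{\bar f}{2\|\nabla m\|},\qquad B_2=\int_{\mathcal S}\frac{\bar fA^2}{2\|\nabla m\|}.$$
The integrals use surface measure, which is counting measure when $d=1$.

**Proposition 2.6.** *Assume **(A. 2)**. For every admissible sequence,*
$$\mathcal E_{T^c}(w)=B_1s^2+B_2t^2+o(s^2+t^2).$$
*Moreover, there is $u_1>0$ such that $\mathcal E_{T^c}(w)\le C(s^2+t^2)$ for all weight vectors vanishing beyond $nu_1/2$.*

*Proof.* The flow of $\nabla m/\|\nabla m\|^2$ parametrises a small open neighbourhood $\mathcal N$ of $\mathcal S$ by points $x(z,y)$, with $z\in\mathcal S$, $|y|<\delta$ and $m(x(z,y))=y$. In these coordinates $\bar P$ has a bounded continuous density, equal to $\bar f(z)/\|\nabla m(z)\|$ at $y=0$.

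By compactness, there are $c,u_1>0$ such that every support point $x\in T^c\setminus\mathcal N$ is the centre of a ball of mass at least $u_1$ on which $\sigma(x)m\ge c$. At these points Hoeffding's inequality, applied given the features, yields
$$q(x)\le e^{-c^2/(2s^2)}+e^{-nu_1/8}\le Cs^4.$$

For $x\in\mathcal N$, Taylor's theorem shows that the $\bar f$-weighted mean of $m$ over the sphere of radius $r$ about $x$ is
$$m(x)+\frac{r^2}{d}\left\{\frac{\langle\nabla m,\nabla\bar f\rangle}{\bar f}+\frac{\Delta m}{2}\right\}(x)+o(r^2).$$
The enclosed ball has mass $a_d\bar f(x)r^d\{1+o(1)\}$. Thus, uniformly on $\mathcal N$ as $u\downarrow0$,
$$\sigma(x)h_x(u)=m(x)+(1+2/d)\{A(x)+o(1)\}u^{2/d}.\tag{2.3}$$
In particular, $|\sigma(x)h_x(u)-m(x)|\le Cu^{2/d}$ for all $u$.

Put $\omega^2=s^2+t^2$. The labels are independent given the $U_i$, so Lemma 2.5 gives $\mathbb E\{V(x)-m(x)\}^4\le C\omega^4$. Consequently
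$$q(x(z,\omega y))\le\min(1,Cy^{-4}).\tag{2.4}$$
Integration proves the second assertion.

For the first, pass to a subsequence on which $(s,t)/\omega\to(s',t')$. By (2.3), Lemma 2.5 and the Lindeberg theorem applied given the $U_i$, the variable $V(x(z,\omega y))/\omega$ converges in law to $y+W$, where $W\sim N(A(z)t',s'^2)$. Also
$$\int_{\mathbb R}|y|\,\mathbb P\{y(y+W)<0\}\,dy=\tfrac12\mathbb EW^2.$$
Dominated convergence, justified by (2.4), completes the proof. □

**Corollary 2.7.** *Under **(A. 2)**, the expansion*
$$\mathcal E(w)=B_1s^2+B_2t^2+o(s^2+t^2)$$
*holds for every admissible sequence if and only if $H(y)=o(y)$.*

*Proof.* Sufficiency follows from Theorem 2.4 and Proposition 2.6. For necessity, use the sequence (2.1), for which $t^2\le k^{-4}=o(s^2)$. □

## 3 Polynomial tails

To compute the tail contribution we need more structure.

**A. 3.** *For some $\alpha>0$, with $\gamma=1/\alpha$, one of the following holds.*

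*(i) $d=1$, the measure $\bar P$ has no atoms, and $|m(x)|\sim a_\pm v(x)^\gamma$ as $x\to\pm\infty$. Here $a_\pm>0$, and $v(x)>0$ is the mass of the half-line beyond $x$.*

*(ii) Outside a compact set, $\bar P$ has a density $\bar f$, and $\bar f\sim f_0$ and $|m|\sim m_0$ as $\|x\|\to\infty$. Here $f_0,m_0$ are positive and continuous on $\mathbb R^d\setminus\{0\}$, and homogeneous of degrees $-d-\rho$ and $-\rho\gamma$ for some $\rho>0$.*

Case (i) allows $X$ itself to have light tails. We take $R$ so large that the ratios implicit in these equivalences lie in $[1/2,2]$ on $T'$. Define a positive continuous function $\psi$ on the unit sphere by $\psi(\pm1)=a_\pm/(1+\gamma)$ in case (i), and in case (ii) by
$$\psi(\theta)=\int_{\langle x,\theta\rangle\ge1}f_0m_0\bigg/\left(\int_{\langle x,\theta\rangle\ge1}f_0\right)^{1+\gamma}.$$
Let $\psi_*=\min\psi$.

**Lemma 3.1.** *Assume **(A. 1)** and **(A. 3)**. Then $H(y)\sim H_0y^\alpha$ for some $H_0>0$. The same holds, with another positive constant, after restriction to any non-empty open cone. For $x\in T$ and $u\le u_0$:*

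*(a) $\mu(x,u)\asymp|m(x)|+u^\gamma$;*

*(b) $\mu(x,u)/|m(x)|\to1$ as $m(x)\to0$ and $u^\gamma/m(x)\to0$;*

*(c) $\mu(x,u)/u^\gamma-\psi(x/\|x\|)\to0$ as $u\to0$ and $m(x)/u^\gamma\to0$.*

*Proof.* In case (i), the map $v$ carries each tail of $\bar P$ to Lebesgue measure, so $H_0=a_+^{-\alpha}+a_-^{-\alpha}$. It carries the ball of mass $u$ about $x$ to an interval of length $u$ containing $v(x)$. Averaging $v^\gamma$ over this interval gives (a), (b) and (c).

In case (ii), scaling gives $H_0=\int_{\{m_0\le1\}}f_0$, and similarly on cones. Let $B$ be the ball of mass $u$ about $x$, with radius $r$, and put $l=\|x\|-r\ge R$.

If $r\le\|x\|/2$, then $|m|\asymp|m(x)|$ on $B$, and $u^\gamma/|m(x)|\asymp(r/\|x\|)^{d\gamma}$.

If $r>\|x\|/2$, then $B$ lies in $\{\|x'\|\ge l\}$ and contains the ball of radius $l$ centred at $2lx/\|x\|$. Hence
$$u\asymp l^{-\rho},\qquad \int_B|m|\,d\bar P\asymp l^{-\rho(1+\gamma)},\qquad u^\gamma/|m(x)|\asymp(\|x\|/l)^{\rho\gamma}.$$

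These estimates prove (a). In the limit (b), they force $r/\|x\|\to0$, while $\|x\|\to\infty$, so $m/m(x)\to1$ uniformly on $B$. In the limit (c), they force $l\to\infty$ and $\|x\|/l\to\infty$. Along any subsequence with $x/\|x\|\to\theta$, the indicator of $B/l$ then converges almost everywhere to that of $\{\langle x',\theta\rangle\ge1\}$. Dominated convergence on $\{\|x'\|\ge1\}$ proves (c). □

The neighbours of a very remote point lie mostly closer to the centre, where the labels are more informative. This produces a bias in favour of the correct class, whose order is
$$b=t_\gamma.$$

**Theorem 3.2.** *Assume **(A. 1)** and **(A. 3)**, and take an admissible sequence.*

*(i) For large $n$, $\mathcal E_T(w)\le Cs^{1+\alpha}\exp(-cb^2/s^2)$.*

*(ii) If $b=o(s)$, then*
$$\mathcal E_T(w)\sim\frac{\alpha\,2^{(\alpha-1)/2}\,\Gamma(1+\alpha/2)}{(1+\alpha)\sqrt\pi}\,H_0\,s^{1+\alpha}.$$

*(iii) If $(b/s)\sum w_i^3/s^3\to0$, then for each $\psi'>\psi_*$,*
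$$\liminf_{n\to\infty}\frac{\mathcal E_T(w)}{s^{1+\alpha}\exp\{-(\psi'b)^2/(2s^2)\}}>0.$$

*Proof.* (i) By Lemma 3.1(a), we may apply Lemma 2.1 with $g(u)=c\{|m(x)|+(1+\gamma)u^\gamma\}$ on $(0,u_0]$. Except with probability $e^{-nu_0/8}$, the mean of $V[g]$ given the $U_i$ is $c\{|m(x)|+\hat t_\gamma\}$. Hoeffding's inequality and Lemma 2.5 give
$$q(x)\le\exp[-c\{m(x)^2+b^2\}/s^2]+Ce^{-c/s^2},\qquad x\in T.\tag{3.1}$$
Since $H(y)\le Cy^\alpha$, we have $\int_T|m|e^{-cm^2/s^2}d\bar P\le Cs^{1+\alpha}$. As $b\le1$, the last term of (3.1) is absorbed after decreasing $c$.

(ii) Fix $\delta\in(0,1)$. Lemma 3.1(a) and (b) give
$$\big|\mu(x,u)-|m(x)|\big|\le\delta|m(x)|+C_\delta u^\gamma$$
for $u\le u_0$ and small $|m(x)|$. Use Lemma 2.1 to compare $h_x$ with
$$g_\pm(u)=(1\pm\delta)|m(x)|\pm C_\delta(1+\gamma)u^\gamma,$$
on a fixed initial interval so short that $|g_\pm|\le1$.

Suppose $x=x_n$ and $|m(x)|/s\to y<\infty$. Since $\hat t_\gamma=o_P(s)$, the conditional Lindeberg theorem shows that $V[g_\pm]/s$ converges in law to $N((1\pm\delta)y,1)$. Letting $\delta\downarrow0$ gives $q(x)\to\Phi(-y)$. Thus $q-\Phi(-|m|/s)\to0$ uniformly on $T\cap\{|m|\le y_0s\}$, for each fixed $y_0$.

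By (3.1), the rest of $T$ contributes an arbitrarily small multiple of $s^{1+\alpha}$ when $y_0$ is large. Since $H(sy)/s^\alpha\to H_0y^\alpha$, we conclude that
$$s^{-1-\alpha}\mathcal E_T(w)\to\alpha H_0\int_0^\infty y^\alpha\Phi(-y)\,dy.$$
Integration by parts gives the stated constant.

(iii) Choose $\psi_*<\psi_1<\psi_2<\psi'$. By Lemma 3.1(a) and (c), there are a non-empty open cone and $u_2>0$ such that
$$\mu(x,u)\le C|m(x)|+\psi_1u^\gamma$$
for $x\in T$ in the cone and $u\le u_2$. Let $F$ be the set of such $x$ with $|m(x)|\le s$. Lemma 3.1 gives $\int_F|m|\,d\bar P\ge cs^{1+\alpha}$.

Take $g(u)=Cs+\psi_1(1+\gamma)u^\gamma$ on $(0,u_2]$, decreasing $u_2$ so that $g\le1$ for large $n$. Lemma 2.1 gives
$$q(x)\ge\mathbb P(V[g]<0)-2e^{-nu_2/8},\qquad x\in F.$$
The subtracted term is negligible, because $b^2/s^2\le nb^2=o(n)$.

Let $K$ be the number of positive weights. With probability tending to one, $\psi_1\hat t_\gamma\le\psi_2b$ and $U_{(K)}\le2K/n$. Condition on any sequence of configurations of the $U_i$ with these properties. Then
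$$V[g]\le zs+\xi,\qquad z=C+\psi_2b/s,\qquad \xi=\sum_{i\le K}w_i\xi_i,$$
where the $\xi_i$ are independent and centred, with $|\xi_i|\le2$ and variances tending uniformly to one.

Along a subsequence on which $z$ is bounded, the central limit theorem bounds $\mathbb P(\xi<-zs)$ away from zero. If instead $z\to\infty$, then for each fixed real $\lambda$,
$$z^{-2}\log\mathbb Ee^{\lambda z\xi/s}=\frac{\lambda^2}{2}+o(1)+O\left(z\sum w_i^3/s^3\right)\to\frac{\lambda^2}{2}.$$
Here we used the uniform bound on the third derivative of the cumulant generating function of a variable in $[-2,2]$. By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), $\xi/(zs)$ satisfies a large deviation principle with speed $z^2$ and rate function $y^2/2$. Hence $\mathbb P(\xi<-zs)=\exp[-\{1/2+o(1)\}z^2]$.

The configurations were arbitrary, so these bounds hold uniformly over them. Removing the conditioning and using $\psi_2<\psi'$ proves (iii). □

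We can now decide which of the three cases distinguished by Cannings occurs at the usual choice of $k$. Put
$$\alpha_d=\min(1,d/2).$$

**Corollary 3.3.** *Assume **(A. 2)** and **(A. 3)**, and use $e^k$ or $w^{(k)}$ with $k\asymp n^{4/(d+4)}$. The ratio $\mathcal E_T/\mathcal E_{T^c}$ tends to zero if $\alpha>\alpha_d$. It is of order one if $\alpha=1$ and $d\ge2$. In all other cases it tends to infinity.*

*Proof.* We have $\mathcal E_{T^c}\asymp s^2$ and $b/s\asymp n^{(2-d\gamma)/(d+4)}$. If $\alpha>d/2$, Theorem 3.2(i) makes $\mathcal E_T$ smaller than every power of $1/n$. Otherwise $b=O(s)$, and parts (i) and (iii) give $\mathcal E_T\asymp s^{1+\alpha}$. □

**Example** In the Cauchy model, $\alpha=1$ and $H_0=1/(\pi a)$. For $k\to\infty$ with $k=o(n^{2/3})$, the two tails together contribute $\{1+o(1)\}/(4\pi ak)$. For $k\to\infty$ with $k=o(n)$, they contribute $o(1/k)$ if and only if $k/n^{2/3}\to\infty$.

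Cannings identified this transition in his Propositions 3.1 and 3.2. His constant for one tail is four times ours, because his normal approximation gives the average of the $0$–$1$ labels variance $1/k$ instead of $1/(4k)$.

## 4 Choice of weights

### 4.1 Unweighted classifiers

**Proposition 4.1.** *Assume **(A. 2)** and **(A. 3)**, with $B_2>0$, $\alpha<1$ and $\alpha\le d/2$. Put*
$$r_n=\begin{cases}(\log n/n)^{4\alpha/(2+\alpha)}&\text{if }d=1\text{ and }\alpha>1/3,\\ n^{-4(1+\alpha)/\{8+d(1+\alpha)\}}&\text{otherwise.}\end{cases}$$
*Every sequence with $k\to\infty$ and $k/n\to0$ satisfies $\liminf\mathcal E(e^k)/r_n>0$, and some such sequence has $\mathcal E(e^k)=O(r_n)$.*

*Proof.* Write $\lambda=b^2/s^2=n(k/n)^{(2+\alpha)/\alpha}$. Then
$$k=n^{2/(2+\alpha)}\lambda^{\alpha/(2+\alpha)},\qquad t^2=(\lambda/n)^{4\alpha/\{d(2+\alpha)\}}.$$

In the second case of the definition, $4\alpha\le d(1+\alpha)$. Hence $t^2\ge k^{-(1+\alpha)/2}$ when $\lambda\ge1$. When $\lambda\le1$, Theorem 3.2 gives $\mathcal E_T\asymp k^{-(1+\alpha)/2}$. Together with Theorem 3.2(i) and Proposition 2.6, this shows that
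$$\mathcal E(e^k)\asymp k^{-(1+\alpha)/2}+(k/n)^{4/d}.$$
The minimum has order $r_n$.

In the first case, $4\alpha>1+\alpha$. If $\lambda\le\delta\log n$, Theorem 3.2(iii) gives $\mathcal E_T\ge n^{-(1+\alpha)/(2+\alpha)-C\delta-o(1)}$, which exceeds $r_n$ for a small fixed $\delta$. If $\lambda>\delta\log n$, then $t^2\ge cr_n$.

Finally, choose $\lambda\sim C\log n$ with $C$ large. Then $\mathcal E_T=O(1/n)$ and $t^2\asymp r_n$, while $1/k=O(r_n)$ because $\alpha\le1/2$. □

### 4.2 Weights on two scales

Balsubramani et al. (2019) exploit wide neighbourhoods by letting $k$ depend on the test point. Here we give a wide neighbourhood a small weight, the same at every point. Different values of $k$ have previously been combined with negative coefficients to cancel bias (Samworth, 2012; Okuno & Shimodaira, 2020). Our coefficients are positive, and they add a bias that is helpful in the tails.

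**Lemma 4.2.** *Assume **(A. 1)**. Let $w=(1-\epsilon)w'+\epsilon e^K$, where $\epsilon\in[0,1]$, $K\le nu_0/2$ and the weight vector $w'$ vanishes beyond $K$. Let $x\in T$ and $\delta\in(0,1/2]$. If $\mu(x,u)\ge g>0$ whenever $|u-K/n|\le\delta K/n$, then*
$$q(x)\le\exp\left\{-\frac{(1-\delta)^2\epsilon^2g^2}{2s^2}\right\}+3e^{-\delta^2g^2K/3}.$$

*Proof.* By Chernoff's inequality, $U_{(K+1)}$ lies in the stated interval except with probability $2e^{-\delta^2K/3}$. Given $U_{(K+1)}=u$ in that interval, the first $K$ neighbours, in random order, are independent draws from the law of $X$ given $U\le u$. Their values of $\sigma(x)m$ lie in $[0,1]$. By Hoeffding's inequality, the average of these values is at least $(1-\delta)g$ except with probability $e^{-2\delta^2g^2K}$.

On this event, the mean of $\sigma(x)V(x)$ given the ordered features is at least $\epsilon(1-\delta)g$, since the part coming from $w'$ is non-negative. Apply Hoeffding's inequality to the labels. □

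The next result places no restriction on how quickly $\eta$ approaches $1/2$ or on how heavy the tails are.

**Theorem 4.3.** *Assume only **(A. 2)**. Fix a sufficiently small $\kappa>0$ and then a sufficiently large $C_0$. Set*
$$k=\lceil n^{4/(d+4)}(\log n)^{d/(d+4)}\rceil,\qquad K=\lfloor\kappa n\rfloor,\qquad \epsilon=C_0(\log n/k)^{1/2}.$$
*Then*
$$\mathcal E\big((1-\epsilon)e^k+\epsilon e^K\big)=O\{(\log n/n)^{4/(d+4)}\}.$$

*Proof.* Take $\kappa\le\min(u_0,u_1)/2$. Since $m\ne0$ on $T'$, there is $g>0$ with $H(2g)\le\kappa/8$. For $x\in T$ and $\kappa/4\le u\le u_0$,
$$\mu(x,u)\ge2g\{1-H(2g)/u\}\ge g.$$
As $s^2\le1/k$, Lemma 4.2 with $\delta=1/2$ gives $\mathcal E_T=O(1/n)$ once $C_0^2g^2\ge8$. Also $t\le(k/n)^{2/d}+\epsilon$, so Proposition 2.6 gives the required bound on $T^c$. □

### 4.3 Optimal weights

Fix $\kappa=\kappa_n\to0$ with $\kappa_n=n^{-o(1)}$, and put $K=\lfloor\kappa n\rfloor$. Let $\mathcal W_n$ consist of the weight vectors that vanish beyond $K$ and satisfy Samworth's condition $\sum w_i^3\le s^3/\log n$. Sequences from $\mathcal W_n$ are admissible. Write
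$$\mathcal E_n^*=\inf_{w\in\mathcal W_n}\mathcal E(w),\qquad D=2^{2/d}\left(\frac{d+2}{d+4}\right)^{1+2/d}.$$

**Theorem 4.4.** *Assume **(A. 2)** and **(A. 3)**, with $B_2>0$.*

*(i) Put $B=B_1$ if $\alpha>\alpha_d$, and $B=B_1+H_0/4$ if $\alpha=1$ and $d\ge3$. In both cases*
$$\mathcal E_n^*\sim\mathcal E(w^{(k)})\sim\min_{y>0}\{By^2+B_2D^2(ny^2)^{-4/d}\},$$
*where*
$$k=\left\lceil\left\{\frac{d(d+4)B}{2(d+2)B_2}\right\}^{d/(d+4)}n^{4/(d+4)}\right\rceil.$$

*(ii) If $\alpha<\alpha_d$, put*
$$z=\left\{\frac{4(1-\alpha)\log n}{d+4}\right\}^{1/2},\qquad \Lambda=\frac{z\,\kappa^{2/d-\gamma}}{\psi_*},\qquad s_*=\left(\frac{4D}{d\Lambda n^{2/d}}\right)^{d/(d+4)}.$$
*Then*
$$\mathcal E_n^*\sim B_2\left(1+\frac d4\right)^2\left(\frac{4D}{d}\right)^{2d/(d+4)}\left(\frac{\Lambda^2}{n}\right)^{4/(d+4)}.\tag{4.1}$$
*For each $\delta>0$, this value is attained within a factor $(1+\delta)^2+o(1)$ by*
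$$w=(1-\epsilon)w^{(k)}+\epsilon e^K,\qquad k=\left\lceil\frac{2(d+2)}{(d+4)s_*^2}\right\rceil,\qquad \epsilon=\frac{(1+\delta)zs_*}{\psi_*\kappa^\gamma}.$$

*(iii) In the two remaining cases, $\mathcal E_n^*\asymp n^{-2/3}$ for $(d,\alpha)=(2,1)$, and $\mathcal E_n^*\asymp(\log n/n)^{4/5}$ for $(d,\alpha)=(1,1/2)$.*

*Proof.* We first record the extremal property behind (1.1), using the classical optimal kernel argument (Epanechnikov, 1969). Every weight vector satisfies
$$t\ge D(ns^2)^{-2/d}.\tag{4.2}$$
Indeed, let $\phi$ be the step density equal to $w_i$ on $(i-1,i]$. Choose a real $k>0$ with $s^2=\int\phi_k^2=2(d+2)/\{(d+4)k\}$. The Cauchy–Schwarz inequality gives
$$s^2\ge\int\phi\,\phi_k\ge\frac{1+d/2}{k}\left\{1-\frac{d}{d+2}(n/k)^{2/d}\,t\right\},$$
which rearranges to (4.2). For $w^{(k)}$ with $k\to\infty$, direct integration gives
$$s^2\sim\frac{2(d+2)}{(d+4)k},\qquad t\sim\frac{d+2}{d+4}(k/n)^{2/d},$$
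so (4.2) is asymptotically an equality.

*Part (i).* The stated $k$ asymptotically minimises $Bs^2+B_2t^2$ subject to (4.2). If $\alpha>\alpha_d$, Proposition 2.6 gives the lower bound, and Corollary 3.3 shows that it is attained.

Now let $\alpha=1$ and $d\ge3$. By Corollary 3.3, we need only consider sequences with $\mathcal E=O(n^{-4/(d+4)})$, and these include $w^{(k)}$. For such sequences, Proposition 2.6 and (4.2) give $s\asymp t$. Hence $b\le\kappa^{1-2/d}t=o(s)$, and Theorem 3.2(ii) gives $\mathcal E_T\sim H_0s^2/4$. This proves (i).

*Part (ii), upper bound.* Since $\gamma>2/d$, we have $\Lambda\to\infty$. Also $\Lambda=n^{o(1)}$ and $s_*=n^{-2/(d+4)+o(1)}$. The function
$$G(y)=D(ny^2)^{-2/d}+\Lambda y$$
is minimised at $s_*$, with value $(1+d/4)\Lambda s_*$. The right side of (4.1) equals $B_2G(s_*)^2$.

The proposed weights lie in $\mathcal W_n$ for large $n$. They have $\epsilon\to0$, $s\sim s_*=o(t)$ and
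$$t\sim D(ns_*^2)^{-2/d}+(1+\delta)\Lambda s_*\le(1+\delta)G(s_*).$$
By Proposition 2.6, it remains to show that $\mathcal E_T$ is negligible.

By (3.1), points with $|m(x)|>s\log n$ contribute less than every power of $1/n$. At the other points of $T$, $|m(x)|=o(\kappa^\gamma)$ uniformly. For a small fixed $\delta'$, Lemma 3.1(c) therefore allows us to use Lemma 4.2 with $\delta'$ and
$$g=(1-\delta')^{1+\gamma}\psi_*\kappa^\gamma.$$
Here $g^2K=n^{1-o(1)}$. If $\delta'$ is small enough, we obtain $q(x)\le2e^{-(1+\delta)z^2/2}$ for large $n$. These points contribute at most
$$C(s\log n)^{1+\alpha}e^{-(1+\delta)z^2/2}=n^{-\{4+2\delta(1-\alpha)\}/(d+4)+o(1)},$$
which is negligible.

*Part (ii), lower bound.* It suffices to consider sequences in $\mathcal W_n$ with $\mathcal E\le n^{-4/(d+4)+o(1)}$. Proposition 2.6 and (4.2) show that both $s$ and $t$ equal $n^{-2/(d+4)+o(1)}$. We claim that
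$$\psi_*b\ge\{1-o(1)\}zs.\tag{4.3}$$
Otherwise $\psi'b\le\theta zs$ along a subsequence, for some $\psi'>\psi_*$ and $\theta<1$. There $b/s=O(\sqrt{\log n})$, so Theorem 3.2(iii) applies and gives
$$\mathcal E_T\ge cs^{1+\alpha}e^{-\theta^2z^2/2}=n^{-\{4-2(1-\theta^2)(1-\alpha)\}/(d+4)+o(1)}.$$
This contradicts $\alpha<1$ and the assumed bound on $\mathcal E$.

Choose $\chi$ with $2\alpha/(d+4)<\chi<d/(d+4)$, and split $w=\sum\pi_je^j$ at $J=n^{1-\chi}$. The upper part has mass
$$\epsilon'=\sum_{j>J}\pi_j\le t\,n^{2\chi/d}\to0.$$
The lower part contributes at most $n^{-\chi\gamma}=o(s)$ to $b$. Normalising the lower part gives a weight vector $w'$ with $s(w')\le s/(1-\epsilon')$. For $j\le K$ we have $(j/n)^{2/d}\ge\kappa^{2/d-\gamma}(j/n)^\gamma$. Applying (4.2) to $w'$ and using (4.3), we find
$$t\ge(1-\epsilon')\,t(w')+\kappa^{2/d-\gamma}\{b-o(s)\}\ge\{1-o(1)\}G(s)\ge\{1-o(1)\}G(s_*).$$
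Proposition 2.6 now gives the lower bound in (4.1).

*Part (iii).* For $(d,\alpha)=(2,1)$, combine Corollary 3.3, Proposition 2.6 and (4.2). For $(d,\alpha)=(1,1/2)$, the sequence constructed in Proposition 4.1 lies in $\mathcal W_n$ and gives the upper bound. The proof of (4.3) applies unchanged, and now $b=t$. Combining $t\ge czs$ with (4.2) gives $t^5\ge cz^4/n^2$, which is the lower bound. □

**Remarks**

- For $\alpha<\alpha_d$, the optimal excess risk is $n^{-4/(d+4)+o(1)}$. This is smaller than the rate in Proposition 4.1 by a power of $n$. As $\alpha\downarrow0$, the unweighted exponent falls to $4/(d+8)$.
- In the setting of (ii), the logarithm in Theorem 4.3 is necessary: for every sufficiently small fixed $\kappa$, we have $\mathcal E_n^*\ge(\log n/n)^{4/(d+4)}$ eventually. Otherwise this would fail at pairs $(\kappa_j,n_j)$ with $\kappa_j\to0$ and increasing $n_j\ge e^{1/\kappa_j}$. Using $\kappa_j$ for $n_j\le n<n_{j+1}$ would contradict (4.1), since $\Lambda^2/\log n\to\infty$.

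**Example** The contaminated model satisfies **(A. 2)** and **(A. 3)**(ii). To check that $B_2>0$, write the uncontaminated densities as a common constant times $\lambda_r^\nu(\lambda_r^2+\|x\|^2)^{-(\nu+d)/2}$, for $r=1,2$. Put $y_r=\|x\|^2/(\lambda_r^2+\|x\|^2)$. On $\mathcal S$, the function $A$ is a positive multiple of $\Delta(m\bar f)$, and hence of
$$(y_1-y_2)\{(\nu+d+2)(y_1+y_2)-d\}.$$
There $y^d(1-y)^\nu$ takes equal values at $y_1\ne y_2$, so $\max(y_1,y_2)>d/(\nu+d)$ and $A\ne0$. The rates quoted in Section 1.3 follow with $\alpha=1/3$.

## 5 Unbounded decision boundaries

Theorem 2.3 does not require $\mathcal S$ to be bounded. We use it to extend Theorem 1 of Cannings, Berrett & Samworth (2020). For a distribution in their class $\mathcal P_{d,\theta}$ and $\beta\in(0,1/2)$, that theorem gives
$$\mathcal E(e^k)=\begin{cases}B_1/k+B_2(k/n)^{4/d}+o\{1/k+(k/n)^{4/d}\}&\text{if }d\ge5,\ \rho>\frac{4d}{d-4},\\ B_1/k+o\{1/k+(k/n)^{\rho/(\rho+d)-\epsilon}\}&\text{otherwise,}\end{cases}\tag{5.1}$$
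for every $\epsilon>0$, uniformly for $(n-1)^\beta\le k\le(n-1)^{1-\beta}$.

Write $\mathcal S^r$ for the open $r$-neighbourhood of $\mathcal S$. Apart from (5.1), we use only the following defining properties of the class.

- The feature $X$ has a density $\bar f$ and a finite $\rho$th moment.
- For some $\epsilon_0,M_0>0$, we have $\|\nabla\eta\|\ge\epsilon_0M_0$ on $\mathcal S$ and $\|\nabla^2\eta\|_{\rm op}\le M_0$ on $\mathcal S^{2\epsilon_0}$.
- Off $\mathcal S^{\epsilon_0}$, we have $|\eta-1/2|\ge1/\ell_0(\bar f)$. Here $\ell_0$ is decreasing and $\ell_0(\delta)=o(\delta^{-\tau})$ as $\delta\downarrow0$, for every $\tau>0$.

**Proposition 5.1.** *Suppose that $\bar P$ and a continuous function $\tilde m=2\tilde\eta-1$ define a member of $\mathcal P_{d,\theta}$. Let $m:\mathbb R^d\to[-1,1]$ be measurable, have the same sign as $\tilde m$, and agree with it on $\mathcal S^{\epsilon_0}$. If*
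$$\bar P\{x\notin\mathcal S^{\epsilon_0}:|m(x)|\le y\}=o(y),$$
*then (5.1) also holds for the distribution defined by $\bar P$ and $m$.*

*Proof.* Put $r=\epsilon_0/3$, and let $F$ be the set of points whose closed $r$-ball has mass at least $2k/n$. For $L\ge1$, cover $\{\|x\|\le L\}$ by $O(L^d)$ cubes of diameter $r$. Each cube meeting $F^c$ has mass less than $2k/n$. Optimising over $L$ gives
$$\bar P(F^c)\le C\inf_{L\ge1}(L^dk/n+L^{-\rho})=O\{(k/n)^{\rho/(\rho+d)}\}.$$
This is absorbed in either remainder in (5.1).

On $F\cap\mathcal S^{2r}$, the $k$ nearest neighbours lie in $\mathcal S^{\epsilon_0}$ except with probability $e^{-k/4}$. The excess risks for $m$ and $\tilde m$ over this set therefore differ by at most $e^{-k/4}$.

The pair $T=F\setminus\mathcal S^{2r}$, $T'=\mathbb R^d\setminus\mathcal S^r$ is one-signed at level $2k/n$ for both functions. Taylor expansion about a nearest point of $\mathcal S$ shows that $|m|=|\tilde m|\ge\epsilon_0M_0r$ on $\mathcal S^{\epsilon_0}\setminus\mathcal S^r$. Hence $H(y)=o(y)$ for $m$.

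The same holds for $\tilde m$. Indeed, off $\mathcal S^{\epsilon_0}$, the inequality $|\tilde m|\le y$ forces $\bar f\le y^N$ for any fixed $N$ once $y$ is small, and
$$\bar P(\bar f\le\delta)\le C\inf_{L\ge1}(L^d\delta+L^{-\rho})=O(\delta^{\rho/(\rho+d)}).$$
Theorem 2.3, with $\ell=0$, now makes both excess risks over $T$ equal to $o(1/k)$. □

## 6 Discussion

For a bounded decision boundary, the function $H$ alone decides whether the compact-set expansion extends to $\mathbb R^d$ for all admissible weights. When it does not, non-negative weights can improve the exponent of convergence as well as the constant. A small weight on a wide neighbourhood recovers the compact-set rate up to a logarithm, for every distribution satisfying **(A. 2)**.

The following questions remain open.

- What is the right criterion for non-monotone weights, for which Lemma 2.1 is unavailable?
- What are the leading constants in the two cases of Theorem 4.4(iii)?
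- What happens when $\eta$ oscillates about $1/2$ with vanishing amplitude? Theorem 2.3 controls only those points whose neighbourhoods contain no change of sign.
- Can the parameters of the optimal two-scale weights be chosen from the data?

## References

Balsubramani, A., Dasgupta, S., Freund, Y., & Moran, S. (2019). An adaptive nearest neighbor rule for classification. *Adv. Neural Inf. Process. Syst.*, *32*.

Cannings, T. I. (n.d.). *Nearest neighbour classification in the tails of a distribution*. Essay, Statistical Laboratory, University of Cambridge.

Cannings, T. I., Berrett, T. B., & Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.*, *48*, 1789–1814.

Chaudhuri, K., & Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Adv. Neural Inf. Process. Syst.*, *27*.

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, *13*, 21–27.

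Cruz-Uribe, D., & Neugebauer, C. J. (1995). The structure of the reverse Hölder classes. *Trans. Amer. Math. Soc.*, *347*, 2941–2960.

Dembo, A., & Zeitouni, O. (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.*, *9*, 1310–1319.

Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.*, *14*, 153–158.

Gadat, S., Klein, T., & Marteau, C. (2016). Classification in general finite dimensional spaces with the k-nearest neighbor rule. *Ann. Statist.*, *44*, 982–1009.

Hall, P., Park, B. U., & Samworth, R. J. (2008). Choice of neighbor order in nearest-neighbor classification. *Ann. Statist.*, *36*, 2135–2152.

Mammen, E., & Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.*, *27*, 1808–1829.

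Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Okuno, A., & Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *Adv. Neural Inf. Process. Syst.*, *33*.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.*, *40*, 2733–2763.

Zhao, P., & Lai, L. (2021). Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Trans. Inf. Theory*, *67*, 3155–3182.
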